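# Minimal Time Projections onto Subspaces of Hilbert Spaces: A Characterization and a Nowhere Differentiable Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solution map $\Pi$ of the problem

$$\text{minimize}\quad\{t\ge 0:\ S\cap(x+tF)\neq\emptyset\}$$

in a Hilbert space, where $S$ is proximally smooth and $F$ is $\gamma$-strictly (that is, strongly) convex. Colombo and Wolenski proved that $\Pi$ is $1/2$-Hölder continuous near $S$. We show that near $S$, and outside it, $\Pi$ is of class $W^{1,2}$ on segments and pointwise Lipschitz on a dense set. When $S$ is a closed subspace, we determine exactly which maps occur as $\Pi$. In codimension two, every $W^{1,2}$ curve in $S$ is the projection of a segment. If the space is separable and $S\neq\{0\}$ has infinite codimension, then $\Pi$ can be nowhere Gâteaux differentiable, with $F$ symmetric and arbitrarily close to the unit ball.

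## 1. Introduction

Consider a nonempty closed target $S$ in a real Hilbert space $H$, and a closed, bounded, convex velocity set $F$ with $0\in\operatorname{int}F$. With $\rho_F$ denoting the gauge of $F$, the minimal time function and the $F$-projection are

$$T(x)=\inf_{s\in S}\rho_F(s-x),\qquad \Pi(x)=\{s\in S:\rho_F(s-x)=T(x)\}.\tag{1}$$

If $F=-F$, then $\Pi$ is the metric projection for an equivalent norm.

Colombo and Wolenski [8, Theorem 5.7] showed that if $S$ is proximally smooth and $F$ is $\gamma$-strictly convex, then near $S$ the map $\Pi$ is single-valued and locally $1/2$-Hölder. It is locally Lipschitz if one of the two sets is also of class $C^{1,+}$. Their formula for the proximal subgradient of $T$ assumes that $\Pi$ is *calm* at $x$, meaning that for some $k$

$$\|\Pi(y)-\Pi(x)\|\le k\|y-x\|\quad\text{for all $y$ near $x$}.\tag{2}$$

This is their condition (61), and they ask whether it always holds for convex $S$. Our subject is how much of the Lipschitz theory survives when neither set is smooth.

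We first recall related work. The results of [8] were localized and refined by Goncharov and Pereira [12, 13], who give further conditions for Hölder and Lipschitz continuity; see Ivanov [14] for Banach spaces. In finite dimensions, almost everywhere differentiability of metric projections was proved by Asplund [4] for the Euclidean norm and studied for other norms in [1, 20, 23]. The Euclidean projection onto a convex set can lack a directional derivative at a point [15, 19], and in infinite dimensions it can be nowhere Fréchet differentiable [11]. However, in a separable Hilbert space every locally Lipschitz projection is Gâteaux differentiable outside an Aronszajn null set [3]. Moreover, Wang [22] recently proved that continuous convex functions on such a space are twice Gâteaux differentiable on a dense set (see [6] for the problem). For convex $S$ this applies to $T$, so one might expect $\Pi$ to have points of differentiability as well.

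The present paper establishes the following for $\gamma$-strictly convex $F$.

* Near a proximally smooth target, and outside it, $\Pi$ is $W^{1,2}$ on segments and calm on a dense set. Its restriction to any finite dimensional affine subspace is differentiable almost everywhere (Corollary 3.2).
* These properties follow from one inequality. For subspace targets, this inequality *characterizes* the $F$-projections (Theorem 4.1).
* For subspaces of codimension two, in particular for a line in $\mathbb R^3$, the class of $F$-projections is exactly a $W^{1,2}$ class (Theorem 4.2).
* For every nonzero closed subspace of infinite codimension in a separable space, there is a symmetric $F$, as close to the ball as desired, for which $\Pi$ is **nowhere Gâteaux differentiable**. Modulo dilations and translations along $S$, the points outside $S$ satisfying (2) then form a purely unrectifiable set (Theorem 5.1).

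The last statement is the main result, and the target in it may be a straight line. We remark that irregular projections are easy to produce if $\gamma$-strict convexity is dropped (Example 4). Under that hypothesis, Corollary 3.2 shows that no finite dimensional construction can work.

Several ideas come from elsewhere. Controlling a map by a convex function is in the spirit of [21], and our inequality resembles the $C^{1,1}$ convex extension condition of [5]. The density argument uses the Lipschitz smooth points of [9]. Thin sets placed in ever new orthogonal directions are used in [17, 18] to obstruct Fréchet differentiability. Lipschitz functions whose slopes oscillate on an unrectifiable set are constructed in [2, 16].

Section 2 fixes terminology, and Section 3 proves the positive results. Section 4 treats subspace targets, Section 5 contains the main construction, and Section 6 collects examples.

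## 2. Preliminaries

### 2.1. Background in variational analysis

We write $\overline{\mathbb B}$ for the closed unit ball, $F^\circ$ for the polar of $F$, and $\|A\|=\sup_{a\in A}\|a\|$. The proximal and convex normal cones are $N^p_S$ and $N_F$; see [7]. The hypotheses of [8] are taken in the one-sided form used in the proof of Theorem 5.6 there. Thus $S$ is *$\varphi$-proximally smooth*, $\varphi\geq0$, if

$$\langle\zeta,s'-s\rangle\le\varphi\|\zeta\|\,\|s'-s\|^2\qquad\forall s,s'\in S,\ \zeta\in N_S^p(s),\tag{3}$$

and $F$ is *$\gamma$-strictly convex*, $\gamma>0$, if

$$\langle\zeta,v'-v\rangle\le-\gamma\|\zeta\|\,\|v'-v\|^2\qquad\forall v,v'\in F,\ \zeta\in N_F(v).\tag{4}$$

We call $F$ *admissible* if it is closed, bounded, convex, has $0$ in its interior, and satisfies (4) for some $\gamma>0$.

Assume (3). We use three facts from [8].

(A) $T$ is Lipschitz of rank $\|F^\circ\|$ (Proposition 2.4).

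(B) If $x\notin S$, $s\in\Pi(x)$ and $v=(s-x)/T(x)$, there is $\zeta\neq0$ in $N_S^p(s)\cap(-N_F(v))$ (Propositions 5.3 and 5.5). We normalize it by $\langle-\zeta,v\rangle=1$, so that $1/\|F\|\le\|\zeta\|\le\|F^\circ\|$.

(C) Assume also (4), and let $\Omega$ be the interior of $\{x\notin S:\varphi T(x)<\gamma,\ \Pi(x)\ne\emptyset\}$. Then $\Omega\supseteq\{0<T<\bar r\}$ for some $\bar r>0$ (Theorem 5.6). For convex $S$ we take $\varphi=0$, and then $\Omega=H\setminus S$ (Theorem 4.2).

**Proposition 2.1.** *(a) An intersection $F$ of closed balls of radii at most $R$ satisfies (4) with $\gamma=1/(2R)$.*

*(b) Linear isomorphisms of $H$ preserve admissibility.*

**Proof.** (a) Let $v,v'\in F$ and $0<t<1$. Set $v_t=v+t(v'-v)$ and $\Delta=t(1-t)\|v'-v\|^2$. If one of the balls has center $a$ and radius $R'$, then $\|v_t-a\|^2\le R'^2-\Delta$, and so $\|v_t-a\|\le R'-\Delta/(2R)$. Hence $v_t+\frac{\Delta}{2R}\overline{\mathbb B}\subseteq F$. For $\zeta\in N_F(v)$ this gives $t\langle\zeta,v'-v\rangle+\|\zeta\|\Delta/(2R)\le0$. Divide by $t$ and let $t\downarrow0$.

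(b) One has $\zeta\in N_{LF}(Lv)$ exactly when $L^*\zeta\in N_F(v)$. Therefore $LF$ satisfies (4) with constant $\gamma/(\|L^{-1}\|\,\|L\|^2)$. □

### 2.2. Dominated maps

**Definition 2.2.** Let $D$ be a bounded subset of a Hilbert space $X$. A map $u$ from $D$ into a Hilbert space is *dominated* if there are bounded maps $\psi:D\to\mathbb R$ and $p:D\to X$ such that

$$\|u(y)-u(x)\|^2\le\psi(y)-\psi(x)-\langle p(x),y-x\rangle\qquad\forall x,y\in D.\tag{5}$$

In this situation $\psi$ agrees on $D$ with $\sup_{x\in D}\{\psi(x)+\langle p(x),\cdot-x\rangle\}$, which is convex and Lipschitz on $X$. In particular $u$ is bounded and $1/2$-Hölder.

## 3. A general estimate for the $F$-projection

**Theorem 3.1.** *Assume (3) and (4), and let $\varphi r_1<\gamma$. Let $D$ be a bounded set on which $0<T\le r_1$ and $\Pi$ is nonempty. Then $\Pi$ is single-valued and dominated on $D$.*

**Proof.** Take $x,x'\in D$, $s\in\Pi(x)$ and $s'\in\Pi(x')$. Write $s-x=rv$ and $s'-x'=r'v'$, where $r=T(x)$ and $r'=T(x')$. Let $\zeta$ be as in (B). Then $r=\langle-\zeta,s-x\rangle$, while (4) gives

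$$r'\ge\langle-\zeta,s'-x'\rangle+\gamma r'\|\zeta\|\,\|v'-v\|^2 .$$

Subtracting and using (3), we obtain

$$T(x')-T(x)-\langle\zeta,x'-x\rangle\ge\|\zeta\|\big(\gamma r'\|v'-v\|^2-\varphi\|s'-s\|^2\big).\tag{6}$$

Now $r'(v'-v)=s'-s-e$, where $e=x'-x+(r'-r)v$. By (A), $\|e\|\le(1+\|F\|\,\|F^\circ\|)\|x'-x\|$. Fix $\alpha\in(0,1)$ with $\alpha\gamma>\varphi r_1$. Then

$$r'\|v'-v\|^2\ge\frac1{r_1}\|s'-s-e\|^2\ge\frac1{r_1}\Big(\alpha\|s'-s\|^2-\frac{\alpha}{1-\alpha}\|e\|^2\Big).$$

In view of the bounds on $\|\zeta\|$, there are $a,b>0$, independent of the points chosen, such that

$$a\|s'-s\|^2\le T(x')-T(x)-\langle\zeta,x'-x\rangle+b\|x'-x\|^2.\tag{7}$$

Taking $x'=x$ shows that $\Pi$ is single-valued. Inequality (7) is then (5) with $\psi=(T+b\|\cdot\|^2)/a$ and $p(x)=(\zeta+2bx)/a$. □

**Corollary 3.2.** *Assume (3) and (4).*

*(a) If $[x,x+h]\subset\Omega$, then $t\mapsto\Pi(x+th)$ belongs to $W^{1,2}([0,1],H)$.*

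*(b) $\Pi$ is calm at each point of a dense subset of $\Omega$.*

*(c) If $L$ is a finite dimensional affine subspace, then $\Pi|_{L\cap\Omega}$ is Fréchet differentiable almost everywhere in $L\cap\Omega$.*

**Proof.** (a) Let $0=t_0<\dots<t_k=1$ and $x_i=x+t_ih$. Adding (5) to its version with the two points exchanged gives

$$\sum_i\frac{\|\Pi(x_i)-\Pi(x_{i-1})\|^2}{t_i-t_{i-1}}\le\frac12\sum_i\langle p(x_i)-p(x_{i-1}),h\rangle\le\|h\|\sup\|p\|.$$

So the piecewise affine interpolants are bounded in $W^{1,2}$. They converge uniformly as the mesh tends to zero, and weak compactness gives (a).

(b) Apply Theorem 3.1 on a small open ball in $\Omega$. By the density theorem for proximal subgradients [7, Theorem 1.3.1], applied to $-\psi$, a dense set of points $x$ admit $q$ and $M$ with

$$\psi(y)\le\psi(x)+\langle q,y-x\rangle+M\|y-x\|^2\quad\text{for $y$ near $x$}.$$

Comparison with (5) forces $q=p(x)$, and then (5) gives (2).

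(c) By Alexandrov's theorem, the convex function $\psi|_L$ satisfies such an upper estimate at almost every point. Hence $\Pi|_{L\cap\Omega}$ is calm almost everywhere. Stepanov's theorem [10, 3.1.9] states that a map on $\mathbb R^k$ is differentiable at almost every point where it is calm. It holds for Hilbert-valued maps with the same proof, since the theorems of Kirszbraun and Rademacher do. □

**Remark.** Estimate (7) holds for every $\zeta\in N_S^p(s)\cap(-\partial\rho_F(s-x))$. Together with [8, Theorem 3.3], it shows that this set equals $\partial_pT(x)$ and that $T$ is locally semiconvex on $\Omega$. These properties of $T$ therefore persist in the examples below with admissible $F$, although (2) fails.

## 4. The case where $S$ is a subspace

Let $S\ne H$ be a closed subspace, let $X=S^\perp$, and let $\Sigma$ be the unit sphere of $X$. For $u:\Sigma\to S$ define

$$P_u(\varrho z+y)=\varrho\,u(z)+y\qquad(\varrho\ge0,\ z\in\Sigma,\ y\in S).\tag{8}$$

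For admissible $F$, the map $\Pi$ is positively homogeneous and commutes with translations along $S$. Thus $\Pi=P_u$ with $u=\Pi|_\Sigma$.

**Theorem 4.1.** *A map $u:\Sigma\to S$ is dominated if and only if $P_u$ is the $F$-projection onto $S$ for some admissible $F$.*

*In that case there is $C$ such that, for all small $\varepsilon>0$, the map $P_{\varepsilon u}$ is the projection for a $(\frac12-C\varepsilon)$-strictly convex set $F_\varepsilon$ with*

$$(1-C\varepsilon)\overline{\mathbb B}\subseteq F_\varepsilon\subseteq(1+C\varepsilon)\overline{\mathbb B}.$$

*If $u$ is odd, then $F$ and $F_\varepsilon$ can be chosen symmetric.*

**Proof.** For the "if" part, apply Theorem 3.1 with $D=\Sigma$ and $\varphi=0$, and project $p$ orthogonally onto $X$.

Conversely, assume (5) on $\Sigma$. All $O(\varepsilon)$ terms below are uniform on $\Sigma$. Set

$$\nu(z)=1+\varepsilon\psi(z),\qquad \mu(z)=\nu(z)-\varepsilon\langle p(z),z\rangle,$$

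$$q(z)=\mu(z)z+\varepsilon p(z),\qquad w(z)=\frac{z-\varepsilon u(z)}{\nu(z)}.$$

Then $q(z)\in X$, $\langle q(z),z\rangle=\nu(z)$ and $\langle q(z),w(z)\rangle=1$. For $z,z'\in\Sigma$ we have $\langle z,z'\rangle=1-\frac12\|z'-z\|^2$, so

$$\begin{aligned}\nu(z')\langle q(z),w(z)-w(z')\rangle&=\nu(z')-\langle q(z),z'\rangle\\&=\varepsilon\big[\psi(z')-\psi(z)-\langle p(z),z'-z\rangle\big]+\tfrac12\mu(z)\|z'-z\|^2\\&\ge\big(\tfrac12-O(\varepsilon)\big)d^2,\end{aligned}$$

where $d^2=\|z'-z\|^2+\varepsilon^2\|u(z')-u(z)\|^2$. Since $\psi$ is Lipschitz and $u$ is bounded, we also have $\|w(z')-w(z)\|\le(1+O(\varepsilon))d$. Hence there is a constant $\kappa=\frac12-O(\varepsilon)$ such that every $w(z')$ lies in every one of the sets

$$B_z=\{v\in H:\ \langle q(z),v-w(z)\rangle+\kappa\|v-w(z)\|^2\le0\}.$$

The set $B_z$ is a ball with center $w(z)-q(z)/(2\kappa)=O(\varepsilon)$ and radius $\|q(z)\|/(2\kappa)=1+O(\varepsilon)$. Define

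$$K=\bigcap_{z\in\Sigma}B_z,\qquad F_\varepsilon=-K.\tag{9}$$

The stated inclusions follow, and Proposition 2.1(a) gives the strict convexity.

Since $\langle q(z),\cdot\rangle\le1$ on $K$, every $s\in S$ satisfies

$$\rho_{F_\varepsilon}(s-z)=\rho_K(z-s)\ge\langle q(z),z-s\rangle=\nu(z).$$

Equality holds for $s=\varepsilon u(z)$, because then $z-s=\nu(z)w(z)$ and $w(z)\in K$. By uniqueness, the $F_\varepsilon$-projection is $P_{\varepsilon u}$.

Next let $L$ be the isomorphism equal to the identity on $X$ and to multiplication by $1/\varepsilon$ on $S$. The set $F=LF_\varepsilon$ is admissible, and $\rho_F(Ls-z)=\rho_{F_\varepsilon}(s-z)$. Its projection is therefore $P_u$.

If $u$ is odd, then (5) remains true with $\frac12(\psi(z)+\psi(-z))$ and $\frac12(p(z)-p(-z))$ in place of $\psi$ and $p$. With this choice $B_{-z}=-B_z$, so $K$ is symmetric. □

In codimension two the characterization becomes explicit. Let $e_1,e_2$ be an orthonormal basis of $X$, and put $z(\tau)=\cos\tau\,e_1+\sin\tau\,e_2$.

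**Theorem 4.2.** *Suppose $S$ has codimension two. Then $P_u$ is the $F$-projection for some admissible $F$ if and only if $\sigma=u\circ z$ is locally absolutely continuous with $\dot\sigma\in L^2([0,2\pi],S)$.*

**Proof.** If $\Pi=P_u$, then for $\tau$ near $\tau_0$

$$\sigma(\tau)=\cos(\tau-\tau_0)\,\Pi\big(z(\tau_0)+\tan(\tau-\tau_0)\dot z(\tau_0)\big),$$

and Corollary 3.2(a) applies.

Conversely, let $m(\tau)$ be the supremum of the averages of $\|\dot\sigma\|$ over open intervals of length at most $\pi$ containing $\tau$. The function $m$ is periodic, and $m\in L^2(0,2\pi)$ by the Hardy–Littlewood maximal theorem. Define

$$\psi(x)=\int_0^{2\pi}\langle x,\dot z(\tau)\rangle^+m(\tau)^2\,d\tau,\qquad p(x)=\int_0^{2\pi}\mathbf 1_{\{\langle x,\dot z(\tau)\rangle>0\}}\,\dot z(\tau)\,m(\tau)^2\,d\tau .$$

The integrand of $\psi(y)-\psi(x)-\langle p(x),y-x\rangle$ is nonnegative. It equals $|\langle y,\dot z\rangle|m^2$ wherever $\langle x,\dot z\rangle$ and $\langle y,\dot z\rangle$ have opposite signs.

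Let $x=z(\alpha)$ and $y=z(\beta)$, with $0<\ell=|\beta-\alpha|\le\pi$. For $\tau$ strictly between $\alpha$ and $\beta$, the two products are $\sin(\alpha-\tau)$ and $\sin(\beta-\tau)$, which have opposite signs. For these $\tau$ we also have $m(\tau)\ge\|u(y)-u(x)\|/\ell$. Therefore

$$\psi(y)-\psi(x)-\langle p(x),y-x\rangle\ge\frac{1-\cos\ell}{\ell^2}\|u(y)-u(x)\|^2\ge\frac2{\pi^2}\|u(y)-u(x)\|^2 .$$

So $u$ is dominated, and Theorem 4.1 applies. □

We obtain an exact converse to Corollary 3.2(a).

**Corollary 4.3.** *Suppose $S$ has codimension two. For every $c\in W^{1,2}([0,1],S)$ there is a symmetric admissible $F$ such that $\Pi(e_1+te_2)=c(t)$ for all $t\in[0,1]$.*

**Proof.** Put $\sigma(\tau)=\cos\tau\;c(\tan\tau)$ on $[0,\pi/4]$. Extend $\sigma$ affinely on $[\pi/4,\pi]$ so that $\sigma(\pi)=-\sigma(0)$, and then to $\mathbb R$ by $\sigma(\tau+\pi)=-\sigma(\tau)$. Apply Theorems 4.2 and 4.1. □

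## 5. Results for infinite codimension

If the subspace $S$ has finite codimension, then by (8) and Corollary 3.2(c) the map $\Pi$ is Fréchet differentiable at $x+y$ for almost every $x\in X$ and all $y\in S$. The next theorem shows that, in a separable space, no other nonzero subspace guarantees even one point of differentiability.

**Theorem 5.1.** *Let $H$ be separable, let $S\neq\{0\}$ be a closed subspace of infinite codimension, and let $0<\varepsilon<\frac12$. There is a symmetric, $(\frac12-\varepsilon)$-strictly convex set $F$, with $(1-\varepsilon)\overline{\mathbb B}\subseteq F\subseteq(1+\varepsilon)\overline{\mathbb B}$, that has the following properties.*

*(a) For every $x\notin S$ there is $h\in H$ such that $(\Pi(x+th)-\Pi(x))/t$ has no limit as $t\downarrow0$, even weakly.*

*(b) $\Pi$ is Gâteaux differentiable at no point of $H$.*

*(c) The set of $z\in\Sigma$ at which $\Pi$ is calm meets every Lipschitz curve in $\Sigma$ in a set of $\mathcal H^1$-measure zero.*

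By (8), $\Pi$ is calm at $\varrho z+y$, where $\varrho>0$ and $y\in S$, exactly when it is calm at $z$. By Corollary 3.2(b), the set in (c) is nevertheless dense.

In view of Theorem 4.1, we need a suitable dominated real function on $\Sigma$. It will be a weighted sum of sawtooth functions, each steep on a periodic family of thin slabs and of small slope elsewhere. At a point close to infinitely many slabs, the steep parts make the difference quotients unbounded. At every other point, the small slopes add up to a vector that keeps changing with the scale.

### 5.1. The construction

Let $(e_k)_{k\geq1}$ be an orthonormal basis of $X$. Choose $v_1,v_3,v_5,\dots$ among the basis vectors so that each $e_k$ occurs infinitely often, and put $v_{2i}=-v_{2i-1}$. Starting from $N_0=0$, define for $j\ge1$

$$\beta_j=8^{N_{j-1}+1},\qquad\eta_j=\beta_j^{-8},\qquad N_j=N_{j-1}+\beta_j^{15},\qquad I_j=\{N_{j-1}+1,\dots,N_j\}.$$

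Each $N_j$ is even, and $\sum_j\beta_j^{-1}\le1$. For $n\in I_j$ set

$$a_n=(-1)^ne_{\lceil n/2\rceil}+\eta_jv_j,\qquad V_n=V_{n-1}+\beta_j\eta_j\,a_n,\qquad V_0=0.$$

Then $\|a_n\|\le2$, $\|a_n\|\to1$, and $a_n\to0$ weakly. Since $\sum_j\beta_j^{15}\eta_j^2\le1$,

$$\sum_n\langle a_n,x\rangle^2\le6\|x\|^2\qquad\forall x\in X.\tag{10}$$

Within a block $I_j$ the terms $\pm e_k$ cancel in consecutive pairs, and the remaining parts of the increments $V_n-V_{n-1}$ add up to $\beta_j^{16}\eta_j^2v_j=v_j$. Consequently

$$\|V_n\|\le2,\quad\text{and $(V_n)$ takes each of the values $0,e_1,e_2,\dots$ infinitely often.}\tag{11}$$

We next choose the scales. Let $\lambda_0=1$, and for $n\in I_j$ put

$$\lambda_n=4^{-n}\eta_j\lambda_{n-1},\qquad\delta_n=2\lambda_n/\eta_j,\qquad d_n(x)=\operatorname{dist}(\langle a_n,x\rangle,\delta_n\mathbb Z),$$

$$g_n(t)=\int_0^t\mathbf 1_{\{\operatorname{dist}(\tau,\delta_n\mathbb Z)\le\lambda_n\}}\,d\tau .$$

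The function $g_n$ is odd and nondecreasing, and $|g_n(t)-\eta_jt|\le\lambda_n$. The sawtooth functions and their weights are

$$r_n(x)=\beta_j\big[\eta_j\langle a_n,x\rangle-g_n(\langle a_n,x\rangle)\big],\qquad\theta_n(x)=\prod_{1\le m<n}\chi\big(d_m(x)/\lambda_m\big),$$

where $\chi(t)=\min\{1,\max\{\frac12,\frac t2\}\}$. Thus the $m$-th factor equals $\frac12$ where $d_m\le\lambda_m$ and equals $1$ where $d_m\ge2\lambda_m$. It is Lipschitz of rank $1/\lambda_m$. It follows that

$$|r_n|\le4^{-n}\lambda_{n-1},\qquad\operatorname{Lip}\theta_n\le2/\lambda_{n-1},\qquad\sum_{m>n}\sup|r_m|\le4^{-n}\lambda_n .\tag{12}$$

Finally, define

$$u_n=\sum_{m\le n}\theta_mr_m,\qquad u=\lim_{n\to\infty}u_n.$$

The function $u:X\to\mathbb R$ is bounded, continuous and odd.

### 5.2. Domination

Fix $x,h\in X$, and evaluate all functions at $x+th$. Let $\iota_m(t)=1$ if $d_m(x+th)\le\lambda_m$, and $\iota_m(t)=0$ otherwise. Each index with $\iota_m(t)=1$ halves all later weights, so

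$$\sum_m\theta_m\iota_m\le2.\tag{13}$$

For $m\in I_j$ and almost every $t$,

$$\frac{d}{dt}r_m=\langle V_m-V_{m-1},h\rangle-\beta_j\iota_m\langle a_m,h\rangle .$$

By (12), $\sum_m|r_m\,d\theta_m/dt|\le\|h\|$. Since $1=\theta_1\ge\theta_2\ge\dots>0$, summation by parts and (11) give $\|\sum_{m\le n}\theta_m(V_m-V_{m-1})\|\le2$. Hence, for almost every $t$,

$$\Big|\frac d{dt}u_n(x+th)\Big|\le3\|h\|+\sum_j\beta_j\sum_{m\in I_j,\ m\le n}\theta_m\iota_m|\langle a_m,h\rangle|.\tag{14}$$

**Proposition 5.2.** *The function $u$ is dominated on the closed unit ball of $X$.*

**Proof.** Let $G_n(t)=\int_0^tg_n$, and define

$$\psi(x)=\sum_j\sum_{n\in I_j}\eta_j^{-1}G_n(\langle a_n,x\rangle),\qquad p(x)=\sum_j\sum_{n\in I_j}\eta_j^{-1}g_n(\langle a_n,x\rangle)\,a_n .$$

We have $\eta_j^{-1}|g_n(t)|\le|t|+\delta_n$ and $0\le\eta_j^{-1}G_n(t)\le t^2+\delta_n^2$, where $\delta_n\le2\cdot4^{-n}$. By (10) and its dual form $\|\sum c_na_n\|^2\le6\sum c_n^2$, both series converge and are bounded on the unit ball.

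Let $x$ and $x+h$ lie in the ball. Taylor's formula gives

$$\Delta:=\psi(x+h)-\psi(x)-\langle p(x),h\rangle=\sum_j\beta_j^8\int_0^1(1-t)\sum_{m\in I_j}\iota_m(t)\langle a_m,h\rangle^2\,dt .$$

Put

$$q_j(t)=\sum_{m\in I_j}\theta_m\iota_m|\langle a_m,h\rangle|,\qquad E_j=\{t\in[0,1]:q_j(t)>\beta_j^{-2}\|h\|\}.$$

By (13), $q_j\le4\|h\|$. Also by (13), each $t\in E_j$ has an index $m\in I_j$ with $\iota_m(t)=1$ and $|\langle a_m,h\rangle|>\frac12\beta_j^{-2}\|h\|$. Since $\int_{E_j}(1-t)\,dt\ge\frac12|E_j|^2$, we obtain

$$\Delta\ge\tfrac18\beta_j^4\|h\|^2|E_j|^2 .$$

Thus $\|h\|\,|E_j|\le3\beta_j^{-2}\sqrt\Delta$, and

$$\beta_j\int_0^1q_j\,dt\le\beta_j^{-1}\|h\|+4\beta_j\|h\|\,|E_j|\le\beta_j^{-1}\big(\|h\|+12\sqrt\Delta\big).$$

Integrating (14) and letting $n\to\infty$ yields $|u(x+h)-u(x)|\le4\|h\|+12\sqrt\Delta$. Hence

$$|u(x+h)-u(x)|^2\le32\|h\|^2+288\Delta .$$

This is (5) for the pair $32\|x\|^2+288\psi(x)$ and $64x+288p(x)$. □

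### 5.3. Nondifferentiability

Call a point $z\in\Sigma$ *remote* if $d_n(z)>3\lambda_n$ for all sufficiently large $n$.

**Proposition 5.3.** *Let $z$ be remote. Let $\xi$ be a curve in $X$ with $\xi(0)=z$ and with right derivative $h\ne0$ at $0$. Then $u\circ\xi$ has no right derivative at $0$.*

**Proof.** Choose $N\geq1$ with $d_m(z)>3\lambda_m$ for all $m>N$. Put

$$\theta=\theta_{N+1},\qquad A=u_N+\Big(\sum_{m>N}r_m(z)\Big)\theta .$$

Since $\theta_m(z)=\theta(z)$ for all $m>N$, we have $A(z)=u(z)$. The function $A$ is Lipschitz and is piecewise polynomial on each line, so the one-sided derivative $A'(z;h)$ exists.

Let $N<m\le n$ and $\|y\|\le\lambda_n/2$. On the segment $[z,z+y]$ we have $d_m\ge2\lambda_m$. Since this holds for all such $m$, it follows that $\theta_m=\theta$ on the segment and that

$$r_m(z+y)-r_m(z)=\langle V_m-V_{m-1},y\rangle.$$

Summing over $m$ and using (12) gives

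$$\big|u(z+y)-A(z+y)-\theta(z+y)\langle V_n-V_N,y\rangle\big|\le2\cdot4^{-n}\lambda_n .$$

For large $n$ we may take $y=\xi(t_n)-z$ with $t_n=\lambda_n/(4\|h\|)$. This gives

$$\frac{u(\xi(t_n))-u(z)}{t_n}=A'(z;h)+\theta(z)\langle V_n-V_N,h\rangle+o(1).$$

Here $\theta(z)\ge2^{-N}$. By (11), the sequence $\langle V_n,h\rangle$ does not converge. □

**Proposition 5.4.** *Suppose $z\in\Sigma$ is not remote. Then there is $h\in X$, $h\perp z$, such that the curve $\xi(t)=(z+th)/\|z+th\|$ satisfies*

$$\limsup_{t\downarrow0}\frac{|u(\xi(t))-u(z)|}{t}=\infty .$$

**Proof.** Let $J$ be the infinite set of $j\ge2$ for which $I_j$ contains an index $n$ with $d_n(z)\le3\lambda_n$. For $j\in J$, let $n=n(j)$ be the least such index. Since $\langle a_n,z\rangle$ is within $3\lambda_n$ of $\delta_n\mathbb Z$, there is a sign $\omega_j=\pm1$ such that

$$\big|g_n(\langle a_n,z\rangle+\omega_j\tau)-g_n(\langle a_n,z\rangle)\big|\ge\lambda_n\qquad\forall\tau\ge4\lambda_n.\tag{15}$$

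*Step 1: choice of $h$.* For each $k$, the set

$$O_k=\{h\in X\cap z^\perp:\ \omega_j\langle a_{n(j)},h\rangle>2^{-j}\text{ for some }j\in J,\ j\ge k\}$$

is open in $X\cap z^\perp$. It is also dense. Indeed, let $h_0\in X\cap z^\perp$ and $\varrho>0$, and set $h_j=h_0+\varrho\,\omega_j(a_n-\langle a_n,z\rangle z)$. Then $\|h_j-h_0\|\le2\varrho$. Moreover $\omega_j\langle a_n,h_j\rangle\to\varrho$, because $a_n\to0$ weakly and $\|a_n\|\to1$.

By Baire's theorem there is $h\in\bigcap_kO_k$ with $\|h\|<1$. From now on, $j$ runs through the infinitely many indices with $\omega_j\langle a_n,h\rangle>2^{-j}$.

*Step 2: the estimate.* Put $t=5\cdot2^j\lambda_n$ and $y=\xi(t)-z$. Since $n\ge j$, the definition of $\lambda_n$ gives $t\le\lambda_{n-1}/2$ and $t^2\le\lambda_n$. Also $\|y\|\le t$ and $\|y-th\|\le t^2/2$. Therefore

$$\omega_j\langle a_n,y\rangle\ge5\lambda_n-t^2\ge4\lambda_n,$$

and (15) gives

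$$|r_n(z+y)-r_n(z)|\ge\beta_j\lambda_n-2\beta_j\eta_jt\ge\beta_j\lambda_n-t .$$

By the minimality of $n$, every $m\in I_j$ with $m<n$ satisfies $d_m\ge2\lambda_m$ on $[z,z+y]$. One consequence is that $\theta_n(z)\ge2^{-N_{j-1}}$. Another, by (13) and (14), is that

$$|u_{n-1}(z+y)-u_{n-1}(z)|\le(3+4\beta_{j-1})\,t .$$

By (12), $|\theta_n(z+y)-\theta_n(z)|\,|r_n(z+y)|\le t$, and the terms with index greater than $n$ change by at most $t$ in total. Altogether,

$$\frac{|u(z+y)-u(z)|}t\ge\frac{\beta_j}{5\cdot2^{N_{j-1}+j}}-4\beta_{j-1}-6\ge2^{N_{j-1}}-4N_{j-1}-6,$$

where we used $N_{j-1}\ge\max\{j,\beta_{j-1}\}$. As $j\to\infty$, we have $t\to0$ and the right side tends to infinity. □

**Proof of Theorem 5.1.** Fix a unit vector $e\in S$. The map $z\mapsto u(z)e$ is odd, and it is dominated on $\Sigma$ by Proposition 5.2. Theorem 4.1 provides a set $F$ with the required geometric properties and a number $\varepsilon'>0$ such that $\Pi(z)=\varepsilon'u(z)e$ on $\Sigma$.

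(a) By (8) it suffices to consider $x=z\in\Sigma$. For $h\in X\cap z^\perp$ and $\xi(t)=(z+th)/\|z+th\|$,

$$\Pi(z+th)-\Pi(z)=\varepsilon'\big[u(\xi(t))-u(z)+O(t^2)\big]e .$$

If $z$ is remote, Proposition 5.3 shows that every such $h\neq0$ works. Otherwise take $h$ from Proposition 5.4.

(b) Only points of $S$ remain. By (8), the one-sided directional derivative at such a point is the map $\Pi$ itself, which is not linear by (a).

(c) Let $\xi:[0,1]\to\Sigma$ be Lipschitz, and let $E$ be the set of $t$ such that $\Pi$ is calm at $\xi(t)$. The real function $u\circ\xi$ is calm at each point of $E$, so by Stepanov's theorem it is differentiable almost everywhere on $E$. By Proposition 5.4, $\xi(t)$ is remote for every $t\in E$. Proposition 5.3 then forces $\dot\xi=0$ almost everywhere on $E$. Hence $\mathcal H^1(\xi(E))=0$. □

## 6. Examples

1) Let $S$ be a line in $\mathbb R^3$, identified with $\mathbb R$, and let $(t_k)$ be dense in $[0,1]$. Put

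$$f_0(t)=\frac{1}{|t|^{1/2}(1-\log|t|)},\qquad c(t)=\int_0^t\sum_k2^{-k}f_0(\tau-t_k)\,d\tau .$$

Since $f_0\in L^2(-1,1)$, Corollary 4.3 realizes $c$ as the projection of a segment. On no subinterval is $c$ Hölder with exponent greater than $1/2$. Hence on no subinterval is it of class $W^{1,q}$ with $q>2$.

2) Let $S$ have codimension two in $\mathbb R^d$, $d\ge3$, let $e\in S$ be a unit vector, and let $E\subset[0,1]$ be any null set. Choose open sets $O_k\supseteq E$ with $|O_k|\le4^{-k}$, and put $c(t)=\big(\int_0^t\sum_k\mathbf 1_{O_k}\big)e$. Then $c\in W^{1,2}$, and its difference quotients are unbounded at each point of $E$. For the set $F$ of Corollary 4.3, condition (2) fails at all the points

$$\varrho(e_1+te_2)+y,\qquad\varrho>0,\ t\in E,\ y\in S.$$

In particular, the exceptional null set in Corollary 3.2(c) can have Hausdorff dimension $d$.

3) Condition (2) can also fail when both sets are $\gamma$-strictly convex. Let $K$ be as in (9), and let $K'$ be its image under the reflection that fixes $X$ and reverses $X^\perp$. Take $K'$ as the target, $F=-K$, and $x=2z/\nu(z)$. For $s\in K'$,

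$$\rho_K(x-s)\ge\langle q(z),x-s\rangle\ge1,$$

with equality at $s=(z+\varepsilon u(z))/\nu(z)$. This point is therefore the projection of $x$. Since $\nu$ is Lipschitz, (2) fails at $x$ whenever $u$ is not calm at $z$.

4) Without (4), the positive results fail for an elementary reason. Let $S$ be a line in $\mathbb R^3$ and let $u:\Sigma\to S$ be any continuous map. Let $F$ be the convex hull of $\frac12\overline{\mathbb B}$ and the curve $\{u(z)-z:z\in\Sigma\}$. The functional $\langle-z,\cdot\rangle$ attains its maximum $1$ on $F$ only at $u(z)-z$, so $\Pi=P_u$. Comparison with Theorem 4.2 shows that, for this target, imposing $\gamma$-strict convexity selects exactly the $W^{1,2}$ maps among the continuous ones.
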